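# Calculus of Studniarski's derivatives without calmness in polynomially bounded o-minimal structures

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider set-valued maps between Euclidean spaces that are definable in a polynomially bounded o-minimal structure, e.g., semialgebraic maps, and orders in the field of exponents of the structure. With no calmness, compactness or closedness assumption, the $m$th-order Studniarski derivative of a composition is contained in a finite union of compositions of derivatives, indexed by the factorizations of $m$ (some of them degenerate). If the two maps are coupled by a generic linear isomorphism, this inclusion is an equality for all orders and directions at once. We also obtain sum, product and quotient rules, generically exact in nonzero directions, and apply the calculus to solution maps and Hölder exponents.

**Keywords:** Studniarski's derivatives, chain rule, sum rule, product rule, quotient rule, o-minimal structure, Hölder calmness

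## 1. Introduction

For a map $F:X\to2^Y$ between normed spaces, the Studniarski derivative of order $m>0$ at $(x_0,y_0)$ is given by

$$D^mF(x_0,y_0)(u):=\{v:\ \exists t_n\to0^+,\ \exists(u_n,v_n)\to(u,v),\ \forall n,\ y_0+t_n^mv_n\in F(x_0+t_nu_n)\}.$$

It goes back to Studniarski (1986) and reduces to the contingent derivative when $m=1$. We translate all reference points to the origin and write $D^mF(u)$.

Anh and Khanh (2014) developed a calculus for this derivative, which contains two chain rules. For finite dimensional $Y$, they bound $D^m(G\circ F)$ from above by $D^mG\circ D^1F$ if $F$ is locally Lipschitz calm, and by $D^1G\circ D^mF$ if $F$ is locally Hölder calm of order $m$. The reverse inclusions hold when $G$ has a proto derivative. They also define a pseudo-derivative in which the intermediate variable has an arbitrary integer order $k$, but use only $k=1$ and $k=m$.

Other known rules also rest on regularity assumptions. Durea and Strugariu (2013) use metric subregularity. The first-order chain rules of Benko (2021) and Benko and Mehlitz (2022) need a form of inner calmness\* for the upper estimate and further conditions for equality. Kruger et al. (2022) allow all real orders and prove a sum rule with a Hadamard differentiable summand.

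Having two chain rules, for the factorizations $m\cdot1$ and $1\cdot m$, suggests a question: *are they two terms of one formula, which runs over all factorizations of $m$ and needs no calmness?* We show that they are, for maps between Euclidean spaces that are definable in a polynomially bounded o-minimal structure. The main part of the formula is

$$\bigcup_{ab=m}D^aG\big(D^bF(u)\setminus\{0\}\big). \tag{1.1}$$

Noninteger factors are needed even for $m=1$, and it is essential to remove $0$. With some degenerate terms added, (1.1) has finitely many distinct terms and is always an upper estimate. It is exact when a generic linear isomorphism $A$ is inserted between $F$ and $G$ (Theorem 3.1). For closed graphs, Theorem 3.2 gives a test for exactness at a given $A$, such as the identity, and shows that a generic $A$ passes it.

Examples show that neither genericity nor polynomial boundedness can be dropped. Unlike the rules cited above, ours do not apply to nondefinable maps or in infinite dimensions.

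The method has precedents. Sorting curves by their leading exponents is the idea of the Newton polygon. Lemma 2.3 is a form of the generic continuity of definable maps (Daniilidis and Pang, 2011), and Lemma 2.4 is a form of Thom's $a_f$ condition (Loi, 1997). Generic rotations of definable germs appear in Dutertre (2020), and the lifting of tropical intersections (Osserman and Payne, 2013) is an algebraic analogue of our equality statements.

From now on $P,X,Y,Z$ are nonzero Euclidean spaces. "Definable" refers to a fixed polynomially bounded o-minimal structure on the real field (van den Dries and Miller, 1996). Its field of exponents $K\supset\mathbb Q$ consists of those $b$ for which $t\mapsto t^b$ is definable. Semialgebraic and globally subanalytic maps are definable in such a structure with $K=\mathbb R$ (Miller, 1994a), so for them every real order is allowed. We put

$$K_+:=K\cap(0,\infty),\qquad \bar K:=K\cup\{\infty\},\qquad \bar K_+:=K_+\cup\{\infty\},\qquad t^\infty:=0.$$

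A statement holds for *generic* $A$ if it holds outside a nowhere dense definable set of parameters $A$. Such a set has measure zero; it may depend on the maps and the reference points. The contingent cone of $S$ at $0$ is denoted by $T(S)$.

DEFINITION 1.1 Let $F:X\to2^Y$ and $G:Y\to2^Z$. We do not require $0\in F(0)$ or $0\in G(0)$.

(i) For $a,b\in\bar K$,

$$D^{a,b}F(u):=\{v:\ \exists t_n\to0^+,\ \exists(u_n,v_n)\to(u,v),\ \forall n,\ t_n^bv_n\in F(t_n^au_n)\},$$

and $D^bF:=D^{1,b}F$.

(ii) (Anh and Khanh, 2014) The derivative of $G\circ F$ through the intermediate point $0$ is

$$D^m(G\circ_0F)(u):=\{w:\ \exists t_n\to0^+,\ \exists(u_n,y_n,w_n)\to(u,0,w),\ \forall n,\ y_n\in F(t_nu_n),\ t_n^mw_n\in G(y_n)\}.$$

For $b,m\in K_+$ one has $D^{b,m}G=D^{m/b}G$. The remaining values of $b$ give the degenerate terms. The order $b=0$ records other limit points of $F$, and negative orders record escape to infinity. Finally, $D^\infty F(u)$ equals $Y$ if $u\in T(F^{-1}(0))$ and is empty otherwise, while $D^{\infty,m}G(v)=T(G(0))$.

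EXAMPLE 1.1 (i) Let $F(x)=\{x^2\}$ and $G(y)=\{y^3\}$ on $\mathbb R$. Then $D^6(G\circ F)(1)=\{1\}$, whereas $D^6G(D^1F(1))=\mathbb R$ and $D^1G(D^6F(1))=\emptyset$. The correct value is $D^3G(D^2F(1))$.

(ii) Let $F(x)=\{y\in\mathbb R^2:\|y\|^2=x\}$ and $G(y)=\{y_1y_2\}$. Then $D^1F(1)=\emptyset$, so the first-order chain rule fails. However,

$$D^1(G\circ F)(1)=[-\tfrac12,\tfrac12]=D^2G(D^{1/2}F(1)).$$

## 2. Studniarski's derivatives of definable maps

We use definable choice and $C^1$ cell decomposition freely. Recall that, for a definable set $S$, the set $\operatorname{cl}S\setminus S$ is nowhere dense, and so is $S$ if its interior is empty. We need two more facts.

**(A)** (Curve selection) If $(\Gamma_t)_{t>0}$ is a definable family of sets and $q\in\operatorname{Limsup}_{t\to0^+}\Gamma_t$, there is a continuous definable curve $q(t)\to q$ with $q(t)\in\Gamma_t$ for all small $t>0$.

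**(B)** (Miller, 1994a, Proposition 5.2) For a definable $f:\mathbb R^k\times(0,1)\to\mathbb R$ there is a finite set $\Lambda\subset K$ with the following property. For every $p$, either $f(p,t)=0$ for all small $t$, or $t^{-\lambda}f(p,t)$ has a finite nonzero limit as $t\to0^+$ for some $\lambda\in\Lambda$.

By (B), every definable curve in $Y$ can be written, for small $t$, as

$$y(t)=t^bv(t),\qquad b\in\bar K,\quad v(t)\to v\ne0, \tag{2.1}$$

where $b=\infty$ stands for the zero curve. We will also match curves by linear maps. If $A\in GL(Y)$, $v_1(t)\to v\neq0$ and $v_2(t)\to Av$, then

$$A(t):=A+\frac{\langle v_1(t),\cdot\,\rangle}{\|v_1(t)\|^2}\,\big(v_2(t)-Av_1(t)\big)\quad\text{satisfies}\quad A(t)\to A,\quad A(t)v_1(t)=v_2(t). \tag{2.2}$$

LEMMA 2.1 *Let $\Gamma(\theta,t,s)\subset\mathbb R^N$, $\theta\in\mathbb R^k$, $t,s>0$, be a definable family. There is a finite set $\Lambda\subset K$ such that, for every $\theta$, the set $\operatorname{Limsup}_{t\to0^+}\Gamma(\theta,t,t^b)$ is the same for all $b\in K$ in one component of $\mathbb R\setminus\Lambda$.*

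*Proof.* For $p=(\theta,q,\varepsilon)$ put

$$E_{p,t}:=\{s>0:\ d(q,\Gamma(\theta,t,s))<\varepsilon\}.$$

By cell decomposition, there are finitely many definable functions $f_j(p,t)$ whose values include all boundary points of $E_{p,t}$. Let $\Lambda$ be the union of the sets given by (B) for these functions.

Suppose $b<b'$ and $[b,b']\cap\Lambda=\emptyset$. For fixed $p$ and small $t$, no $f_j(p,t)$ lies in $[t^{b'},t^b]$. Hence $t^b\in E_{p,t}$ if and only if $t^{b'}\in E_{p,t}$. This proves the lemma, since $q$ belongs to the upper limit exactly when, for each $\varepsilon>0$, one has $t^b\in E_{p,t}$ for arbitrarily small $t$. ■

PROPOSITION 2.2 *If $F$ and $G$ are definable, there are only finitely many distinct maps $D^bF$ and $D^{b,m}G$ with $b\in\bar K$ and $m\in K_+$.*

*Proof.* Apply Lemma 2.1 to $\{(u,v):sv\in F(tu)\}$ and to $\{(v,w):tw\in G(sv)\}$, and note that $D^{b,m}G=D^{b/m,1}G$. ■

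The next lemma says that, generically, nothing is gained by letting a parameter move while differentiating.

LEMMA 2.3 *Let $\Gamma(A,t,s)\subset\mathbb R^N$ be a definable family, with $A$ in an open definable subset of a Euclidean space. For generic $A$ and all $m\in K$,*

$$\operatorname*{Limsup}_{(t,A')\to(0^+,A)}\Gamma(A',t,t^m)=\operatorname*{Limsup}_{t\to0^+}\Gamma(A,t,t^m). \tag{2.3}$$

*Proof.* Apply Lemma 2.1 to $\Gamma$, with $\theta=A$, and to the family $\{(A,q):q\in\Gamma(A,t,s)\}$. It follows that finitely many values of $m$, chosen independently of $A$, account for all instances of (2.3). So we may fix $m$. The set $\mathcal E$ where (2.3) fails is then definable.

For a rational open box $U\subset\mathbb R^N$ and a rational $\delta>0$, let $S_{U,\delta}$ be the set of those $A'$ for which $\Gamma(A',t,t^m)$ meets $U$ for some $t<\delta$. If $q$ belongs to the left side of (2.3) but not to the right side, then $A\in\operatorname{cl}S_{U,\delta}\setminus S_{U,\delta}$ for suitable $U\ni q$ and $\delta$. Thus $\mathcal E$ is covered by countably many nowhere dense sets. It has empty interior and, being definable, is nowhere dense. ■

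Let $\hat N$ denote the Fréchet normal cone. For a family $\Omega=(\Omega_t)_{t>0}$ of subsets of $\mathbb R^N$, put

$$N_t:=\{(q,\nu):q\in\Omega_t,\ \nu\in\hat N(\Omega_t,q)\},\qquad \mathcal N(\Omega):=\operatorname*{Limsup}_{t\to0^+}N_t .$$

LEMMA 2.4 *If $\Omega$ is definable and $s\mapsto(q(s),\nu(s))$ is a definable $C^1$ curve in $\mathcal N(\Omega)$, defined on an open interval, then $\langle\nu(s),q'(s)\rangle=0$ for all $s$.*

*Proof.* By (A), the distance from $(q(s),\nu(s))$ to $N_t$ tends to $0$. Distance functions are 1-Lipschitz, so this convergence is locally uniform in $s$. Definable choice therefore gives points $(q(s,t),\nu(s,t))\in N_t$ that converge locally uniformly to $(q(s),\nu(s))$.

By cell decomposition, every open subinterval contains a nondegenerate compact interval $I$ such that, for all small $t$, each coordinate of $q(\cdot,t)$ is $C^1$ and monotone on $I$. Hence $\int_I\|\partial_sq(s,t)\|\,ds$ stays bounded as $t\to0^+$.

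Since $q(\cdot,t)$ is a curve in $\Omega_t$, we have $\langle\nu(s,t),\partial_sq(s,t)\rangle=0$ inside $I$. So, for every interval $J\subset I$,

$$\int_J\langle\nu(s),\partial_sq(s,t)\rangle\,ds\to0 .$$

Integration by parts shows that the same integral tends to $\int_J\langle\nu(s),q'(s)\rangle\,ds$. Thus $\langle\nu,q'\rangle$ vanishes on $I$, and by continuity everywhere. ■

## 3. Calculus rules

For $A\in GL(Y)$ we write $G_A(y):=G(Ay)$ and

$$R_A^{b,m}(u):=D^{b,m}G\big(A[D^bF(u)\setminus\{0\}]\big).$$

For $A=I$ and $b\in K_+$, these are the terms of (1.1).

THEOREM 3.1 (chain rule) *Let $F:X\to2^Y$ and $G:Y\to2^Z$ be definable.*

(i) *For all $A\in GL(Y)$, $m\in K_+$ and $u\in X$,*

$$D^m(G_A\circ F)(u)\subset\bigcup_{b\in\bar K}R_A^{b,m}(u), \tag{3.1}$$

$$D^m(G_A\circ_0F)(u)\subset\bigcup_{b\in\bar K_+}R_A^{b,m}(u). \tag{3.2}$$

*The number of distinct terms is bounded by a constant depending only on $F$ and $G$.*

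(ii) *For generic $A$, both inclusions are equalities for all $m\in K_+$ and all $u\in X$.*

(iii) *If $\dim Y=1$, then (3.2) is an equality for every $A$.*

*Proof.* (i) Let $w\in D^m(G_A\circ F)(u)$. By (A) and definable choice, there are definable curves $u(t)\to u$, $w(t)\to w$ and $y(t)$ with

$$y(t)\in F(tu(t)),\qquad t^mw(t)\in G(Ay(t)).$$

Write $y(t)$ as in (2.1). Then $v\in D^bF(u)\setminus\{0\}$ and $w\in D^{b,m}G(Av)$, which gives (3.1). For (3.2), applying (A) to the triples $(u_n,y_n,w_n)$ gives $y(t)\to0$, so $b>0$. The bound on the number of terms follows from Proposition 2.2.

(ii) Let $w\in R^{b,m}_A(u)$. Applying (A) to $F$ and to $G$ separately, we find $v\ne0$ and continuous definable curves with

$$\begin{gathered}t^bv_1(t)\in F(tu(t)),\qquad t^mw(t)\in G(t^bv_2(t)),\\ (u(t),v_1(t),v_2(t),w(t))\to(u,v,Av,w).\end{gathered} \tag{3.3}$$

If $b=\infty$, this shows that $w$ belongs to the left sides of (3.1) and (3.2), for every $A$.

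In general, take $A(t)$ from (2.2) and put $y(t):=t^bv_1(t)$. Then

$$y(t)\in F(tu(t)),\qquad t^mw(t)\in G(A(t)y(t)),$$

and $y(t)\to0$ if $b>0$. Consider the definable families

$$\Gamma^0(A,t,s):=\{(u',y,w'):\ y\in F(tu'),\ sw'\in G(Ay)\}$$

and $\Gamma(A,t,s)$, the projection of $\Gamma^0(A,t,s)$ to $X\times Z$. We have shown that $(u,w)$ belongs to the left side of (2.3) for $\Gamma$. If $b>0$, then also $(u,0,w)$ belongs to the left side of (2.3) for $\Gamma^0$. Outside the two exceptional sets of Lemma 2.3, which do not depend on $m$, $u$, $w$ or $b$, these points belong to the right sides of (2.3). This means that $w\in D^m(G_A\circ F)(u)$ and, if $b>0$, that $w\in D^m(G_A\circ_0F)(u)$.

(iii) Consider (3.3) with $b\in K_+$. Since $v_2$ is continuous and $v_2(t)\to Av\ne0$, the intermediate value theorem gives $s=s(t)$ with $s/t\to1$ and $s^bv_2(s)=At^bv_1(t)$. Then $s^mw(s)\in G_A(t^bv_1(t))$ and $t^{-m}s^mw(s)\to w$. ■

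Suppose $F$ is locally Hölder calm of order $k\in K_+$, i.e., $\|y\|\le\lambda\|x\|^k$ for all small $x$ and all $y\in F(x)$. Then the terms with $b<k$ are empty. A term with $b>k$ is nonempty only if $0\in D^kF(u)$, and it lies in $D^{m/k}G(0)$. Hence the right side of (3.1) is contained in $D^{m/k}G(A[D^kF(u)])$. For definable maps, the cases $k=1$ and $k=m$ give the two upper estimates of Anh and Khanh (2014, Proposition 3.2). Example 1.1(i) shows that (3.1) can be strictly better.

EXAMPLE 3.1 (any finite set of positive orders may be needed) Take distinct $b_1,\dots,b_k\in K_+$. For $x,y\ge0$ let

$$F(x)=\{x^{b_j}:1\le j\le k\},\qquad G(y)=\{j\,y^{1/b_j}:1\le j\le k\},$$

with empty values elsewhere. Each $j$ belongs to $D^1(G\circ F)(1)$, and $j\in R_I^{b,1}(1)$ only for $b=b_j$.

EXAMPLE 3.2 (genericity cannot be dropped) Let $F_c(x)=\{(x,cx^2)\}$ and $G(y_1,y_2)=\{y_2\}$. The maps $F_c$, $c\in\mathbb R$, have the same derivatives of all orders, but $D^2(G\circ F_c)(1)=\{c\}$. So no formula in terms of the derivatives of the factors is exact for all pairs. Here the right side of (3.1), for $m=2$ and $u=1$, equals $\mathbb R$ when $A=I$. When $A_{21}\ne0$, both sides are empty.

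EXAMPLE 3.3 (polynomial boundedness cannot be dropped) An o-minimal structure on the real field that is not polynomially bounded defines the logarithm (Miller, 1994b). On $(0,1)$ let

$$F(x)=\{x^2\log(1/x)\},\qquad G(y)=\{y/\log(1/y)\},$$

with $F(0)=G(0)=\{0\}$ and empty values elsewhere. Then $\frac12\in D^2(G\circ_0F)(1)$. However, $D^bF(1)\subset\{0\}$ for all $b\in\mathbb R\cup\{\infty\}$, so every term is empty. Thus Theorem 3.1(i) characterizes the polynomially bounded structures among the o-minimal ones.

We now give a test for equality at a prescribed $A$. For $b\in K$ and $m\in K_+$, consider the families

$$\Omega^F_t:=\{(u,v):t^bv\in F(tu)\},\qquad \Omega^G_t:=\{(v,w):t^mw\in G(t^bv)\}$$

and the following condition on $(u,v,w)$:

$$(u,v,0,-A^*\eta)\in\mathcal N(\Omega^F),\quad (Av,w,\eta,0)\in\mathcal N(\Omega^G)\quad\Longrightarrow\quad\eta=0. \tag{3.4}$$

The two sets of normals are computed from $F$ and $G$ separately. They are akin to the directional pseudo-coderivatives of Gfrerer (2014). For $b=m=1$, (3.4) is a directional version of the usual coderivative qualification condition.

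THEOREM 3.2 *Let $F$ and $G$ be definable with closed graphs.*

(i) *Let $b\in K$, $m\in K_+$, $v\in D^bF(u)$ and $w\in D^{b,m}G(Av)$. If (3.4) holds, then $w\in D^m(G_A\circ F)(u)$. If, additionally, $b>0$, then $w\in D^m(G_A\circ_0F)(u)$.*

(ii) *For generic $A$, condition (3.4) holds for all $b\in K$, $m\in K_+$, $u\in X$, $w\in Z$ and $v\ne0$.*

*Proof.* (i) We use a standard penalization. Put $\Omega_t:=\Omega_t^F\times\Omega_t^G$ and $L(u',v_1,v_2,w'):=Av_1-v_2$. By (A), there are $q(t)\in\Omega_t$ tending to $\bar q:=(u,v,Av,w)$. Let $\varepsilon_t:=\|Lq(t)\|^{1/2}+t$, so that $\varepsilon_t\to0$, and let $q_t$ minimize

$$\|Lq\|+\varepsilon_t\|q-q(t)\|^2$$

over the closed set $\Omega_t$. Comparison with $q(t)$ gives $\|q_t-q(t)\|^2\le\varepsilon_t$, so $q_t\to\bar q$.

Suppose $Lq_t\ne0$ along a sequence $t\to0^+$. We may assume that $\eta_t:=Lq_t/\|Lq_t\|$ tends to a unit vector $\eta$ along this sequence. By Fermat's rule,

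$$-L^*\eta_t-2\varepsilon_t(q_t-q(t))\in\hat N(\Omega_t,q_t).$$

This cone is the product of the normal cones to the two factors, and the left side tends to $(0,-A^*\eta,\eta,0)$. This contradicts (3.4).

Hence $Lq_t=0$ for small $t$. Writing $q_t=(u_t,v_t,Av_t,w_t)$, we get $t^bv_t\in F(tu_t)$ and $t^mw_t\in G_A(t^bv_t)$. Both assertions follow.

(ii) The set $\mathcal N(\Omega^F)$ depends only on $b$, and $\mathcal N(\Omega^G)$ only on $b/m$. By Lemma 2.1, each takes finitely many values. So we may fix $b$ and $m$. The set of those $A$ for which (3.4) fails with some $v\ne0$ is then definable.

Suppose it has an interior point. By definable choice and cell decomposition, on some open ball there are definable $C^1$ functions $u(A)$, $v(A)\ne0$, $w(A)$ and $\eta(A)\ne0$ satisfying both inclusions in (3.4). Let $A_0$ be the center of the ball, and let $v_0,\eta_0$ be the values there. Restrict these functions to the line $A_0+sH$, where $H:=\langle v_0,\cdot\,\rangle\eta_0$, and let $\dot v$ be the derivative of $v$ at $s=0$. Lemma 2.4, applied to $\Omega^F$ and to $\Omega^G$, gives

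$$\langle A_0^*\eta_0,\dot v\rangle=0,\qquad\langle\eta_0,Hv_0+A_0\dot v\rangle=0 .$$

Hence $\|v_0\|^2\|\eta_0\|^2=\langle\eta_0,Hv_0\rangle=0$, a contradiction. ■

The term $b=\infty$ is always contained in the left sides of (3.1) and (3.2). So, for closed graphs, these inclusions are equalities at every $A$ for which (3.4) holds at all triples with $v\ne0$.

The next statement shows that, even at an exceptional $A$, the estimate (3.2) cannot be improved using only the derivatives of $F$ of positive orders.

PROPOSITION 3.3 *Let $F,G$ be definable, $A\in GL(Y)$, $m\in K_+$, and let $w$ belong to the right side of (3.2). There is a definable $\tilde F$ such that $D^b\tilde F=D^bF$ for all $b\in\bar K_+$ and $w\in D^m(G_A\circ_0\tilde F)(u)$.*

*Proof.* For a rational $\delta>0$ put

$$\tilde F(x):=\{y':\ \exists y\in F(x),\ \|y'-y\|\le\|y'\|^{1+\delta}\}.$$

Then $F(x)\subset\tilde F(x)$ and $\tilde F^{-1}(0)=F^{-1}(0)$. Let $b\in K_+$. If $t_n^bv_n'\in\tilde F(t_nu_n)$, then $t_n^bv_n\in F(t_nu_n)$ for some $v_n$ with $\|v_n-v_n'\|\le t_n^{b\delta}\|v_n'\|^{1+\delta}$. So the derivatives coincide.

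Now take the curves (3.3); we may assume $b<\infty$. By (B), there is $\theta>0$ with $\|A^{-1}v_2(t)-v_1(t)\|\le t^\theta$ for small $t$. If $b\delta<\theta$, then $t^bA^{-1}v_2(t)\in\tilde F(tu(t))$ for small $t$, because $v\ne0$. This gives the assertion. ■

We can also say exactly which outer maps need no genericity in (3.2). Recall that $w$ belongs to the lower derivative $D_l^aG(v)$ if, for all $t_n\to0^+$ and $v_n\to v$, there are $w_n\to w$ with $t_n^aw_n\in G(t_nv_n)$ for large $n$.

PROPOSITION 3.4 *For a definable $G$, the following are equivalent.*

(i) *With $A=I$, (3.2) is an equality for all $X$, all definable $F:X\to2^Y$, and all $m\in K_+$ and $u\in X$.*

(ii) *$D^aG(v)=D_l^aG(v)$ for all $a\in K_+$ and $v\ne0$.*

*Proof.* Assume (ii) and consider (3.3) with $b\in K_+$. Take $t_n\to0^+$. Since $w\in D_l^{m/b}G(v)$, there are $w_n\to w$ with $t_n^mw_n\in G(t_n^bv_1(t_n))$. Hence (i) holds.

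Conversely, let $v\ne0$ and $w\in D^aG(v)\setminus D_l^aG(v)$. By (A), there are $\varepsilon,\delta>0$ and a definable curve $v(t)\to v$ with

$$d\big(w,t^{-a}G(tv(t))\big)\ge\varepsilon\qquad(0<t<\delta).$$

Let $X=\mathbb R$, $F(0)=\{0\}$ and $F(x)=\{xv(x)\}$ for $0<x<\delta$, with empty values elsewhere. Then $w\in R_I^{1,a}(1)$, but $w\notin D^a(G\circ_0F)(1)$. ■

For sums, the lower orders enter through cancellation. Let $F_1,F_2:X\to2^Y$, $A\in GL(Y)$, $B\in GL(X)$, and

$$H_{A,B}(x):=F_1(x)+AF_2(Bx).$$

We say that *cancellation occurs* at $(u,m)$ if, for some $b\in K$ with $b<m$, the set $D^bF_1(u)\cap(-AD^bF_2(Bu))$ contains a nonzero vector.

THEOREM 3.5 (sum rule) *Let $F_1$ and $F_2$ be definable.*

(i) *For all $A$, $B$, $u$ and $m\in K_+$, if no cancellation occurs at $(u,m)$, then*

$$D^mH_{A,B}(u)\subset D^mF_1(u)+AD^mF_2(Bu).$$

(ii) *For generic $(A,B)$, all $m\in K_+$ and all $u\ne0$,*

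$$D^mH_{A,B}(u)=\begin{cases}Y,&\text{if cancellation occurs at }(u,m),\\ D^mF_1(u)+AD^mF_2(Bu),&\text{otherwise.}\end{cases}$$

*Proof.* (i) For $w\in D^mH_{A,B}(u)$, choose definable curves $u(t)\to u$, $w(t)\to w$, $y_1(t)\in F_1(tu(t))$ and $y_2(t)\in F_2(tBu(t))$ with $y_1(t)+Ay_2(t)=t^mw(t)$. Write $y_1(t)$ as in (2.1). If $b<m$, then $t^{-b}Ay_2(t)\to-v$, so cancellation occurs. Hence $b\ge m$. Then $t^{-m}y_1(t)$ and $t^{-m}y_2(t)$ both converge, and the inclusion follows.

(ii) Let $(A,B)$ be generic for Lemma 2.3, applied to the family $\{(u,w):sw\in H_{A,B}(tu)\}$. Given $b\in K$, $v_1\in D^bF_1(u)$ and $v_2\in D^bF_2(Bu)$, fact (A) yields curves with

$$t^bv_i(t)\in F_i(tu_i(t)),\qquad v_i(t)\to v_i,\qquad u_1(t)\to u,\qquad u_2(t)\to Bu.$$

Since $u\ne0$, (2.2) gives $B(t)\to B$ with $B(t)u_1(t)=u_2(t)$.

For $b=m$, we have $t^m(v_1(t)+Av_2(t))\in H_{A,B(t)}(tu_1(t))$. By (2.3), $v_1+Av_2\in D^mH_{A,B}(u)$.

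Now let $b<m$ and $v_1=-Av_2\ne0$, and take any $w\in Y$. By (2.2), there is $A(t)\to A$ with $A(t)v_2(t)=t^{m-b}w-v_1(t)$. Then $t^mw\in H_{A(t),B(t)}(tu_1(t))$, and (2.3) gives $w\in D^mH_{A,B}(u)$. Together with (i), this proves (ii). ■

So, generically and in nonzero directions, the ordinary sum rule is exact wherever the derivative of the sum is not the whole space. The dichotomy resembles addition in the tropical hyperfields of Viro (2010).

The last two rules concern zero reference values. There the product rule of Anh and Khanh (2014) yields at most the element $0$, and their quotient rule does not apply. Products and quotients of sets are taken elementwise, over nonzero denominators.

PROPOSITION 3.6 (product and quotient rules) *Let $F_1,F_2:X\to2^{\mathbb R}$ be definable. For $B\in GL(X)$ put $\Pi_B(x):=F_1(x)F_2(Bx)$ and $Q_B(x):=F_1(x)/F_2(Bx)$. For all $m\in K_+$ and $u\in X$,*

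$$D^m\Pi_B(u)\subset\bigcup_{b\in K}D^{m-b}F_1(u)\,D^bF_2(Bu),\qquad D^mQ_B(u)\subset\bigcup_{b\in K}\frac{D^{m+b}F_1(u)}{D^bF_2(Bu)\setminus\{0\}} .$$

*For generic $B$, both inclusions are equalities for all $m\in K_+$ and all $u\ne0$.*

*Proof.* For $w$ in a left side, choose definable curves $y_1(t),y_2(t)$ as in the previous proof, and let $b_1,b_2\in\bar K$ be their exponents in (2.1).

For the product, $b_1+b_2\ge m$, so some $b\in K$ satisfies $m-b\le b_1$ and $b\le b_2$. Then $t^{b-m}y_1(t)$ and $t^{-b}y_2(t)$ converge, and the product of their limits is $w$. For the quotient, take $b=b_2$, which is finite. Then $t^{-b}y_2(t)\to v_2\ne0$ and $t^{-m-b}y_1(t)\to wv_2$.

Conversely, let $u\ne0$ and take an element of a right side. Realize its two factors by curves, and match their arguments by $B(t)\to B$ as before. The product, or quotient, of the two curves lies in $\Pi_{B(t)}(tu_1(t))$, or $Q_{B(t)}(tu_1(t))$. Divided by $t^m$, it tends to the given element. Lemma 2.3 completes the proof. ■

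## 4. Applications

### 4.1. Solution maps of generalized equations

Let $F,N:P\times X\to2^Z$. For $\mathbf A=(A_1,A_2,A_3)\in GL(P)\times GL(X)\times GL(Z)$, put

$$S_{\mathbf A}(p):=\{x:\ 0\in F(p,x)+A_3N(A_1p,A_2x)\}.$$

We use the pseudo-derivative of Anh and Khanh (2014), now for all $b\in\bar K$:

$$D_{ps}^{m(b)}F(q,x):=\{v:\ \exists t_n\to0^+,\ \exists(q_n,x_n,v_n)\to(q,x,v),\ \forall n,\ t_n^bv_n\in F(t_nq_n,t_n^mx_n)\}.$$

THEOREM 4.1 *Let $F$ and $N$ be definable and $m\in K_+$. If $x\in D^mS_{\mathbf A}(q)$, then, for some $b\in\bar K$,*

$$D_{ps}^{m(b)}F(q,x)\cap\big(-A_3D_{ps}^{m(b)}N(A_1q,A_2x)\big)\not\subset\{0\}. \tag{4.1}$$

*For generic $\mathbf A$, the converse holds for all $m\in K_+$, $q\ne0$ and $x\ne0$.*

*Proof.* If $x\in D^mS_{\mathbf A}(q)$, there are definable curves $q(t)\to q$, $x(t)\to x$ and

$$z(t)\in F(tq(t),t^mx(t))\cap\big(-A_3N(tA_1q(t),t^mA_2x(t))\big).$$

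Writing $z(t)$ as in (2.1) gives (4.1).

Conversely, let $v\ne0$ belong to the set in (4.1). By (A), there are a curve realizing $(q,x,v)$ for $F$ and a curve realizing $(A_1q,A_2x,-A_3^{-1}v)$ for $N$. Since $q$, $x$ and $v$ are nonzero, (2.2) matches these curves in each of the three variables. This gives $\mathbf A(t)\to\mathbf A$, $q(t)\to q$ and $x(t)\to x$ with $t^mx(t)\in S_{\mathbf A(t)}(tq(t))$. Now apply Lemma 2.3 to the family $\{(q,x):sx\in S_{\mathbf A}(tq)\}$. ■

For instance, let $F(p,x)=\{-p^2\}$, $N(p,x)=\{x^2\}$ and $m=q=1$, with identity couplings. The estimate in Theorem 4.2 of Anh and Khanh (2014) is all of $\mathbb R$. Condition (4.1) holds only for $b=2$ and gives the exact value $\{-1,1\}$.

### 4.2. Hölder exponents of compositions

A map $H:X\to2^Z$ with $0\in H(0)$ is locally pseudo-Hölder calm of order $m$ at the origin if, for some $\lambda$, one has $\|z\|\le\lambda\|x\|^m$ for all $(x,z)\in\operatorname{gr}H$ near the origin. Let $\kappa(H)$ be the supremum of such orders, or $0$ if there is none.

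In finite dimensions, calmness of order $m$ is equivalent to $D^mH(0)=\{0\}$ (Kruger et al., 2022, Corollary 3.9). It also clearly implies $\operatorname{Im}D^{m'}H=\{0\}$ for $m'<m$. Therefore, with $\inf\emptyset=\infty$,

$$\kappa(H)=\inf\{m\in K_+:\operatorname{Im}D^mH\ne\{0\}\}. \tag{4.2}$$

For $v\in Y\setminus\{0\}$, define the directional exponents

$$\beta(v):=\inf\{b\in K_+:v\in\operatorname{Im}D^bF\},\qquad\alpha(v):=\inf\{a\in K_+:D^aG(v)\not\subset\{0\}\}.$$

THEOREM 4.2 *Let $F$ and $G$ be definable, with $0\in F(0)$ and $0\in G(0)$. Suppose that, at the origin, $F$ is locally Hölder calm and $G$ is locally pseudo-Hölder calm, each of some positive order. Then, for every $A\in GL(Y)$,*

$$\kappa(G_A\circ F)\ \ge\ \inf_{v\ne0}\alpha(Av)\beta(v)\ \ge\ \kappa(G)\kappa(F).$$

*For generic $A$, the first inequality is an equality.*

*Proof.* By (4.2), $\alpha\ge\kappa(G)>0$ and $\beta\ge\kappa(F)>0$, which gives the second inequality.

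The calmness of $F$ makes the terms of (3.1) with $b\le0$ empty. The term $b=\infty$ lies in $\{0\}$, since $0$ is isolated in $G(0)$. Hence the right side of (3.1) contains a nonzero vector for some $u$ if and only if there are $v\ne0$ and $a,b\in K_+$ with

$$m=ab,\qquad v\in\operatorname{Im}D^bF,\qquad D^aG(Av)\not\subset\{0\}.$$

The infimum of such $m$ is $\inf_{v\neq0}\alpha(Av)\beta(v)$. Both remaining assertions now follow from (4.2) and Theorem 3.1. ■

## References

ANH, N.L.H. and KHANH, P.Q. (2014) Calculus and applications of Studniarski's derivatives to sensitivity and implicit function theorems. *Control Cybern.*, **43** (1).

BENKO, M. (2021) On inner calmness\*, generalized calculus, and derivatives of the normal cone mapping. *J. Nonsmooth Anal. Optim.*, **2**; arXiv:1910.13309.

BENKO, M. and MEHLITZ, P. (2022) Calmness and calculus: two basic patterns. *Set-Valued Var. Anal.*, **30**, 81-117.

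DANIILIDIS, A. and PANG, C.H.J. (2011) Continuity and differentiability of set-valued maps revisited in the light of tame geometry. *J. London Math. Soc.*, **83**, 637-658.

VAN DEN DRIES, L. and MILLER, C. (1996) Geometric categories and o-minimal structures. *Duke Math. J.*, **84**, 497-540.

DUREA, M. and STRUGARIU, R. (2013) Calculus of tangent sets and derivatives of set-valued maps under metric subregularity conditions. *J. Global Optim.*, **56**, 587-603.

DUTERTRE, N. (2020) Principal kinematic formulas for germs of closed definable sets. arXiv:2012.14783.

GFRERER, H. (2014) On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs. *Set-Valued Var. Anal.*, **22**, 79-115.

KRUGER, A.Y., LÓPEZ, M.A., YANG, X. and ZHU, J. (2022) Isolated calmness and sharp minima via Hölder graphical derivatives. *Set-Valued Var. Anal.*, **30**; arXiv:2106.08149.

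LOI, T.L. (1997) Thom stratifications for functions definable in o-minimal structures on $(\mathbb R,+,\cdot)$. *C. R. Acad. Sci. Paris Sér. I*, **324**, 1391-1394.

MILLER, C. (1994a) Expansions of the real field with power functions. *Ann. Pure Appl. Logic*, **68**, 79-94.

MILLER, C. (1994b) Exponentiation is hard to avoid. *Proc. Amer. Math. Soc.*, **122**, 257-259.

OSSERMAN, B. and PAYNE, S. (2013) Lifting tropical intersections. *Doc. Math.*, **18**, 121-175.

STUDNIARSKI, M. (1986) Necessary and sufficient conditions for isolated local minima of nonsmooth functions. *SIAM J. Control Optim.*, **24** (5), 1044-1049.

VIRO, O. (2010) Hyperfields for tropical geometry I. Hyperfields and dequantization. arXiv:1006.3034.
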